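# Sharp Per-Inverter Frequency Gain of Droop-Controlled Virtual Power Plants at Constant Voltage

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constant factors, how much a bounded dispatch signal can be amplified in the frequency of a single inverter. The model is that of Khatana, Chakraborty and Salapaka, with lossless lines, power flow linear in the angles and a common filter time constant. Voltages are held constant. Let $K$ bound the product of the time constant, droop coefficient and total line coupling at each bus. Over all connected networks of at most $n$ identical inverters, the worst peak-to-peak gain has order $\log n$ if $K\le 1/2$. If $K>1/2$, it has order $n^{\theta(K)}$, with an explicit exponent $\theta(K)\in(0,1/2)$. The upper bounds do not involve the algebraic connectivity and extend to unequal droop coefficients. For generic constant sampling parameters, the economic dispatch law itself attains the power law.

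## I. The Frequency Control Setup

We consider the frequency loop of the virtual power plant in [1]. Each of $n\ge2$ buses carries a grid-forming inverter and a grid-following (GFL) inverter, and

$$
\begin{aligned}
\dot\delta_i&=\omega_i,\qquad \tau_P\dot\omega_i=-(\omega_i-\omega_{\rm nom})-r_{\omega_i}P_i,\\
P_i&=G_{ii}V_i^2+[L_V\delta]_i-P_i^{\rm gfl}.
\end{aligned}\tag{1}
$$

Here $\tau_P,r_{\omega_i}>0$, and $L_V$ is the Laplacian of a connected graph with weights $|B_{ik}|V_iV_k$. Throughout, the voltages $V_i>0$ are constant. The voltage loop of [1] depends neither on the angles nor on $P^{\rm gfl}$, so voltages that start at a steady state remain there.

At each sampling instant $t_m$, the secondary controller minimizes $\sum_i\big(\frac12(P_i^\star)^2+f_iP_i^\star\big)$ subject to capacity limits and $\sum_iP_i^\star=\rho_{\rm d}(t_m)$. It holds $P^{\rm gfl}$ for a time $\Delta_m$ and then moves it linearly to the optimizer over a time $\Delta$.

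Define

$$
\Lambda:=\operatorname{diag}(r_{\omega_i})L_V,\qquad \xi_i:=r_{\omega_i}^{-1}\Big/\sum_k r_{\omega_k}^{-1}.
$$

Let the plant start on the synchronous solution for a constant dispatch $P^0$, and put $w_i:=r_{\omega_i}(P_i^{\rm gfl}-P_i^0)$. The angle deviation $\vartheta$ from that solution obeys

$$
\tau_P\ddot\vartheta+\dot\vartheta+\Lambda\vartheta=w,\qquad \vartheta(0)=\dot\vartheta(0)=0.
$$

The frequency gain at bus $o$ is

$$
\Gamma_o:=\sup\{|\dot\vartheta_o(t)|:\ t\ge0,\ |w_i(\cdot)|\le1\text{ for all }i\}.
$$

An isolated inverter has gain one. For $N\ge2$ and $K>0$, let $\Gamma^\star(N,K)$ be the supremum of $\Gamma_o$ over all networks and buses with

$$
\tau_P\max_i\Lambda_{ii}\le K,\qquad \xi_o\ge1/N. \tag{2}
$$

For identical inverters, the second condition reads $n\le N$. We prove

$$
\Gamma^\star(N,K)\asymp\begin{cases}\log N,&K\le1/2,\\ N^{\theta(K)},&K>1/2,\end{cases}\tag{3}
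$$

where $\asymp$ denotes equality up to factors that depend only on $K$.

Theorems 4 and 5 of [1] give input-to-state stability in the Euclidean norm, with a gain obtained from a network-dependent Lyapunov equation (see also [2]). Frequency limits, however, apply to each inverter separately. Relation (3) is the best per-inverter input gain that can be asserted under (2). In particular, a size-independent estimate of the kind studied in [5] is impossible.

Earlier performance results include modal bounds on the frequency nadir [3], $\mathcal H_2$ scaling laws [4] and sensitivity trade-offs on strings [7]. The value $K=1/2$ is where $1/(Ks^2+s+1)$ acquires a resonance peak, the familiar cause of string instability in one-directional chains [6]. The logarithm is a quantitative form of the failure of maximal regularity in the supremum norm [8]. We are not aware of earlier work that establishes either order in (3). Borrowed techniques are credited where they are used.

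## II. Gain Analysis

Measuring time in units of $\tau_P/K$ leaves $\Gamma_o$ unchanged. We therefore assume $\tau_P=K$ and $\Lambda_{ii}\le1$. Then $\mathsf P:=\mathbb I-\Lambda$ is stochastic, and $\pi_{ik}:=\xi_i\mathsf P_{ik}$ is symmetric. Let $\langle f,g\rangle:=\sum_i\xi_if_ig_i$ and $\|f\|_r^r:=\sum_i\xi_i|f_i|^r$. Then $\|f\|_1\le\|f\|_r$, $\|\Lambda\|_r\le2$, and

$$
\langle\Lambda f,g\rangle=\tfrac12\sum_{i,k}\pi_{ik}(f_i-f_k)(g_i-g_k).\tag{4}
$$

We write $\mathrm j=\sqrt{-1}$. In the proofs of Theorems 1 and 2, $c$ and $C$ are positive constants that depend only on $K$.

Let $q(s):=Ks^2+s$ and $p_0:=\mathbf 1_{\{o\}}/\xi_o$, so that $\|p_0\|_r\le N^{1-1/r}$. Define

$$
H(s):=s(q(s)+\Lambda)^{-1}p_0,\qquad H_0(s):=\frac{s}{1+Ks}(s+\Lambda)^{-1}p_0,
$$

$$
\widetilde H(s):=H(s)-H_0(s)=\frac{Ks^2}{1+Ks}(q(s)+\Lambda)^{-1}\Lambda(s+\Lambda)^{-1}p_0,\tag{5}
$$

and let $h,h_0,\tilde h$ be their inverse Laplace transforms. Since $\Lambda$ is self-adjoint for the weights $\xi$, the impulse response from $w_k$ to $\dot\vartheta_o$ is $\xi_kh_k$. Hence

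$$
\Gamma_o=\int_0^\infty\|h(t)\|_1\,dt\ \ge\ \|H(0)\|_1=1 .\tag{6}
$$

With $p_t:=e^{-t\Lambda}p_0$, the function $s(s+\Lambda)^{-1}p_0-p_0$ is the transform of $\dot p_t$. Lemma 1 therefore gives

$$
\int_0^\infty\|h_0(t)\|_1\,dt\le13+21\log N.\tag{7}
$$

The remainder $\widetilde H$ is rational and is $O(|s|^{-2})$ at infinity. Each of its poles is either real and negative, or has real part $-1/(2K)$ and modulus at most $\sqrt{2/K}$. To estimate it, define for $0<\eta<1$

$$
\lambda_\eta(x,\phi):=1-\frac{\cosh(\eta x+\mathrm j\phi)}{\cosh x},\qquad x\in[0,\infty],\ \phi\in\mathbb R/2\pi\mathbb Z,
$$

with $\lambda_\eta(\infty,\phi):=1$. This map is jointly continuous in $(x,\phi,\eta)$. Let $E_\eta$ be its compact range and $W_\eta$ the convex hull of $E_\eta$. Both sets lie in the disc $|1-\lambda|\le1$.

### A. Analysis of the Logarithmic Regime

We begin with short filter time constants, including the threshold itself. The upper bound allows arbitrarily weak lines, and hence arbitrarily many separated time scales.

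**Theorem 1.** *(i) There is an absolute constant $C$ such that $\Gamma^\star(N,K)\le C\log N$ for all $K\le1/2$ and $N\ge2$.*

*(ii) For every $K>0$ and $n\ge 2$, there is a uniform line of $n$ identical inverters satisfying (2) with $N=n$, whose end bus has*

$$
\Gamma_o\ge\max\Big\{1,\frac{\lfloor\log_8n\rfloor}{3(1+K)}\Big\}.
$$

*Proof.* The class (2) grows with $K$, so for (i) we take $K=1/2$. Put $\ell:=2+\log N$ and $t_1:=\ell^{8/7}$.

**Step 1: Short times.** We use a standard estimate for convolution powers from the theory of difference schemes [14]. Let $\varphi:=1/(1+q)$, which is the transform of $2e^{-t}\sin t$, and let $g_m$ have transform $s\varphi^m$. The Neumann series gives $h=\sum_{m\ge1}g_m\mathsf P^{m-1}p_0$. Thus $\|h(t)\|_1\le\sum_m|g_m(t)|$.

The function $\psi(\nu):=e^{\mathrm j\nu}\varphi(\mathrm j\nu)$ satisfies $|\psi|^2=(1+\nu^4/4)^{-1}$ and $|\psi'|=\nu^2|\psi|^2/2$. By Bernoulli's inequality,

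$$
|\psi|^{2m}\le(1+m\nu^4/4)^{-1},\qquad |\psi|^{2m+2}\le(1+m\nu^4/8)^{-2}.
$$

The Fourier transform of $g_m(\cdot+m)$ is $\mathrm j\nu\psi^m$. Plancherel's theorem yields

$$
\int g_m^2\,dt\le Cm^{-3/4},\qquad \int(t-m)^2g_m^2\,dt\le C\!\int\!\big(|\psi|^{2m}+m^2\nu^6|\psi|^{2m+2}\big)d\nu\le Cm^{1/4}.
$$

The Cauchy–Schwarz inequality with weight $m+(t-m)^2$ now gives $\int|g_m|\le Cm^{-1/8}$.

Also, $|g_m(t)|\le3^mt^{m-1}/(m-1)!$ by induction, so $\int_0^{t_1}|g_m|\le(e/3)^m$ for $m\ge9t_1$. Summing over $m$,

$$
\int_0^{t_1}\|h(t)\|_1\,dt\le Ct_1^{7/8}=C\ell.\tag{8}
$$

**Step 2: Resolvent bounds.** Set $\eta:=1-1/\ell$ and $r:=2/(1+\eta)$, so that $\|p_0\|_r\le2$. Define

$$
\kappa:=\frac1{2\sqrt\ell},\qquad \rho(y):=\kappa^2-(\kappa-|y|)_+^2\le\min\{\kappa^2,2\kappa|y|\}.
$$

Let $\lambda=\lambda_\eta(x,\phi)$ and $y=\operatorname{Im}\lambda$. Since $\sinh\eta x\le\eta\sinh x$, we have $|y|\le\tanh x\,|\sin\phi|$ and

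$$
2\operatorname{Re}\lambda-y^2\ge1-|1-\lambda|^2\ge4\kappa^2\tanh^2x+\frac{\sin^2\phi}{\cosh^2x}.
$$

The right side is at least $2\kappa^2$ if $\tanh^2x\ge1/2$, and at least $2\kappa|y|$ otherwise. The function $y^2+\rho(y)$ is convex. Therefore

$$
\Xi(\lambda):=2\operatorname{Re}\lambda-(\operatorname{Im}\lambda)^2-\rho(\operatorname{Im}\lambda)\ge0\quad\text{on }W_\eta .
$$

On the other hand, $\Xi\le-\rho(\nu)$ at both $-q(\mathrm j\nu)$ and $-\mathrm j\nu$, and $\Xi$ is Lipschitz on bounded sets, uniformly in $\kappa$. Put $s(\nu):=\mathrm j\nu-c_0\rho(\nu)$, with a small absolute constant $c_0\in(0,1)$. For $|\nu|\le4$, both $-q(s(\nu))$ and $-s(\nu)$ are then at distance at least $c\rho(\nu)$ from $W_\eta$.

Apply Lemma 2 in (5), using $\Lambda(s+\Lambda)^{-1}=\mathbb I-s(s+\Lambda)^{-1}$. For $|\nu|\ge4$, use $\|\Lambda\|_r\le2$ instead. We obtain

$$
\|\widetilde H(s(\nu))\|_1\le\begin{cases}C|\nu|^3/\rho(\nu)^2,&0<|\nu|\le4,\\ C\nu^{-2},&|\nu|\ge4.\end{cases}
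$$

**Step 3: Long times.** All poles of $\widetilde H$ lie to the left of the curve $s(\nu)$, so we may invert the transform along it. We have $\rho(\nu)\ge\kappa|\nu|$ for $|\nu|\le\kappa$, and $\rho(\nu)=\kappa^2$ otherwise. Hence

$$
\int_{t_1}^\infty\|\tilde h\|_1\,dt\le C\int\|\widetilde H(s(\nu))\|_1\frac{e^{-c_0\rho(\nu)t_1}}{\rho(\nu)}\,d\nu\le C\kappa^{-2}+C\kappa^{-6}e^{-c_0\kappa^2t_1}\le C\ell,
$$

because $\kappa^2t_1=\ell^{1/7}/4$. Together with (6)–(8), this proves (i).

**Step 4: The line.** Take $o=1$ and $\Lambda_{i,i\pm1}=-1/2$. For real $s>0$, write $q(s)=\cosh\sigma-1$. The vector $(1+Ks)H(s)$ has $\xi$-mean one, and its entries are proportional to $\cosh(\sigma(n-i+\frac12))$. Its $\xi$-weighted sum over the buses $i>l$ is thus

$$
\frac{\sinh\sigma(n-l)}{\sinh\sigma n}\in\big[1-l\sigma-l/n,\ e^{-\sigma l}\big].
$$

The lower estimate uses convexity of $\sinh$ and $\coth u\le1+1/u$.

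Let $s_m<1$ correspond to $\sigma=8^{-m}$. For $0\le m<\lfloor\log_8n\rfloor$, the choice $l=8^m$ shows that

$$
\|H(s_{m+1})-H(s_m)\|_1\ge\frac{3/4-1/e}{1+K}\ge\frac1{3(1+K)}.
$$

The left side is at most $\int(e^{-s_{m+1}t}-e^{-s_mt})\|h(t)\|_1\,dt$. These integrals sum to at most $\Gamma_o$, which proves (ii). ∎

### B. Analysis of the Power-Law Regime

We next show that the logarithm gives way to a power as soon as $K>1/2$. For $x>0$ and $0<\eta<1$, define

$$
F(x,\eta):=\frac{\cosh x\,\Big(\cosh x+\sqrt{\cosh^2x-\cosh^2\eta x}\Big)}{2\sinh^2\eta x}.
$$

By Lemma 4, for each $K>1/2$ there is a unique $\eta_\star\in(0,1)$ with $\min_{x>0}F(x,\eta_\star)=K$. Let $x_\star$ be the minimizer and set

$$
\theta(K):=\frac{1-\eta_\star}{2}.
$$

The exponent increases continuously from $0$ to $1/2$ as $K$ goes from $1/2$ to $\infty$. Numerically, $\theta=1/4$ at $K\approx7.1$.

**Theorem 2.** *Let $K>1/2$ and $\theta=\theta(K)$. There are $c,C>0$, depending only on $K$, such that*

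$$
cN^{\theta}\le\Gamma^\star(N,K)\le CN^{\theta}\qquad\text{for all }N\ge2.
$$

*The lower bound is attained by networks of identical inverters.*

*Proof.* We locate a resonant frequency, build a network that amplifies it, and then bound the response of every network.

**Step 1: The resonant frequency.** Let $\Psi(\lambda):=\operatorname{Re}\lambda-K(\operatorname{Im}\lambda)^2$. By Lemma 4(a), for $\lambda=\lambda_\eta(x,\phi)$ and $0<x<\infty$,

$$
\Psi(\lambda)=(F-K)(\operatorname{Im}\lambda)^2+F\,\frac{\sinh^2\eta x}{\cosh^2x}\big(\cos\phi-\beta(x,\eta)\big)^2.\tag{9}
$$

Let $\phi_\star:=\arccos\beta(x_\star,\eta_\star)$. Then $\Psi(\lambda_{\eta_\star}(x,\phi))\ge0$ for all $x\in[0,\infty]$, with equality only at $(0,0)$ and $(x_\star,\pm\phi_\star)$. In particular, for some $\nu_\star>0$,

$$
\lambda_\star:=\lambda_{\eta_\star}(x_\star,\phi_\star)=K\nu_\star^2-\mathrm j\nu_\star=-q(\mathrm j\nu_\star).\tag{10}
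$$

**Step 2: The extremal networks.** Let $b:=e^{2x_\star}$. Arrange identical inverters in layers $l=0,\dots,D$ of sizes $n_l:=\lceil b^l\rceil$, with $o$ in layer $0$. Join every bus $i$ of layer $l$ to every bus $k$ of layer $l+1$, with

$$
\Lambda_{ik}=\Lambda_{ki}=-\frac{b^{l+1}}{(1+b)n_ln_{l+1}}.
$$

Then $\Lambda_{ii}\le b^l/n_l\le1$ in layer $l$, and $b^D\le n\le Cb^D$.

Let $\mathbf 1_D$ be the indicator of the last layer, and let $s=\mathrm j\nu_\star+a$ with $0\le a\le1/D$. The vector $v=(q(s)+\Lambda)^{-1}\mathbf 1_D$ takes a single value $v_l$ on layer $l$. The equation at $o$ gives $|v_1|\le C|v_0|$. For $1\le l<D$,

$$
bv_{l+1}=(1+b)\big(1+q(s)n_lb^{-l}\big)v_l-v_{l-1}.
$$

The transfer matrix of this recursion is within $C(b^{-l}+1/D)$ of the constant matrix obtained by replacing $q(s)n_lb^{-l}$ with $q(\mathrm j\nu_\star)$. By (10), that matrix has the distinct eigenvalues $\exp(-x_\star\pm(\eta_\star x_\star+\mathrm j\phi_\star))$, so its spectral radius is $b^{-\theta}$. The perturbations have bounded sum. Multiplying norms in the eigenbasis therefore gives

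$$
|v_{D-1}|+|v_D|\le Cb^{-\theta D}|v_0|.
$$

The equation in layer $D$ gives $1\le C(|v_{D-1}|+|v_D|)$. Hence the transfer function $\mathcal G(s):=sv_0$, from a common input on the last layer to $\dot\vartheta_o$, satisfies

$$
|\mathcal G(\mathrm j\nu_\star+a)|\ge cn^\theta,\qquad 0\le a\le1/D.\tag{11}
$$

Since $\Gamma_o\ge|\mathcal G(\mathrm j\nu_\star)|$, the lower bound follows by taking the largest $D$ with $n\le N$. Bounded values of $N$ are covered by (6).

**Step 3: Upper bound near resonance.** From now on the network is arbitrary. For real $\nu$, the function

$$
\Psi_\nu(\lambda):=\Psi(\lambda)+K(\operatorname{Im}\lambda+\nu)^2
$$

is affine. It is the tangent function of $\Psi$ at $-q(\mathrm j\nu)$, where it vanishes.

Write $\eta=\eta_\star+\epsilon$ and $u=(x-x_\star,\phi-\phi_\star)$. By (9) and Lemma 4(b), at $u=0$, $\epsilon=0$ the function $\Psi(\lambda_\eta(x,\phi))$ has zero gradient and positive definite Hessian in $u$. Its derivative in $\epsilon$ is $-\gamma_1:=\nu_\star^2\,\partial_\eta F<0$. Moreover, $|\lambda_\eta-\lambda_\star|^2\le C(|u|^2+\epsilon^2)$.

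Taylor's theorem thus provides $c_1,C_1>0$ and $u_0\in(0,x_\star)$ such that the concave function $Q(\lambda):=\Psi(\lambda)-c_1|\lambda-\lambda_\star|^2$ satisfies

$$
Q(\lambda_\eta(x,\phi))\ge-\gamma_1\epsilon-C_1\epsilon^2\quad\text{for }|u|\le u_0\text{ and small }|\epsilon|.\tag{12}
$$

For $s=a+\mathrm j\nu$ near $\mathrm j\nu_\star$, let $\epsilon(s)$ be the small root of

$$
\gamma_1\epsilon+C_1\epsilon^2=-Q(-q(s))=a(1+Ka)(1+4K^2\nu^2)+c_1|q(s)-q(\mathrm j\nu_\star)|^2.
$$

The right side is $O(|a|+(\nu-\nu_\star)^2)$, and $q'(\mathrm j\nu_\star)\ne0$. Expanding the root and applying Young's inequality to the term $a(\nu-\nu_\star)$, we find $\gamma,c_2,C_2>0$ with

$$
\epsilon(s)/2\ge\gamma a-C_2a^2+c_2(\nu-\nu_\star)^2 .
$$

Identify $\mathbb C$ with $\mathbb R^2$, and let $\mathcal L_s(\lambda):=\nabla Q(-q(s))\cdot(\lambda+q(s))$. We claim that $\mathcal L_s\ge0$ on $E_{\eta_\star+\epsilon(s)}$.

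- For $|u|\le u_0$, concavity and (12) give $\mathcal L_s(\lambda)\ge Q(\lambda)-Q(-q(s))\ge0$.
- At $s=\mathrm j\nu_\star$ we have $\mathcal L_s=\Psi_{\nu_\star}$. By Step 1, it has a positive minimum over the compact parameter set $|u|\ge u_0$. By continuity, a uniform positive bound persists for nearby $s$.

The second parameter set includes $x=0$, whose image is $[0,2]$. Lemma 3 therefore applies with $z=q(s)$ and uniform constants. For some $d\in(0,\nu_\star/2)$, we conclude that

$$
\|H(a+\mathrm j\nu)\|_1\le CN^{\theta-\gamma a+C_2a^2-c_2(\nu-\nu_\star)^2},\qquad |a|,\ |\nu-\nu_\star|\le d.\tag{13}
$$

**Step 4: Upper bound away from resonance.** There is $\eta_1\in(\eta_\star,(1+\eta_\star)/2)$ such that, for all small $\alpha>0$,

$$
\operatorname{dist}(-q(s),W_{\eta_1})\ge c|q(s)|,\qquad \operatorname{dist}(-s,W_{\eta_1})\ge c|s|
$$

whenever $s=(\mathrm j-\alpha)\nu$, $\nu>0$ and $|\nu-\nu_\star|\ge d$.

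Indeed, by Lemma 4(c), all these sets $W_{\eta_1}$ lie in one bounded sector $\mathcal S$ of half-angle less than $\pi/2$ about the positive axis. This gives the second bound, and the first for small and for large $\nu$. For the remaining compact set of $\nu$, Step 1 shows that $\Psi_\nu>0$ on $W_{\eta_\star}$. Thus $-q(\mathrm j\nu)\notin W_{\eta_\star}$, and continuity in $(\alpha,\eta_1)$ completes the argument.

With $\theta_1:=(1-\eta_1)/2<\theta$, Lemma 2 and (5) now give, at these points,

$$
\|\widetilde H(s)\|_1\le CN^{\theta_1}\min\{\nu,\nu^{-2}\}.\tag{14}
$$

**Step 5: Localization in time.** Let $\mathcal R$ be the rectangle $|a|\le2\alpha\nu_\star$, $|\nu-\nu_\star|\le d$. Fix $\alpha$ so small that:

- (13) holds on $\mathcal R$, with exponent at most $\theta-c_2d^2/2$ on its horizontal sides;
- $-\mathcal R$ is at positive distance from $\mathcal S$, so that $\|H_0\|_1\le CN^{\theta_1}$ on $\mathcal R$ by Lemma 2;
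- all poles of $\widetilde H$ lie outside $\mathcal R$ and to the left of the rays $(\pm\mathrm j-\alpha)\nu$, $\nu\ge0$.

Put $\theta_2:=\max\{\theta_1,\theta-c_2d^2/2\}<\theta$ and $\ell:=\log N$. Since $\Gamma^\star$ is nondecreasing in $N$, we may assume $\ell^{-1/2}\le\alpha\nu_\star/2$.

For $a=\pm\ell^{-1/2}$, replace the part of the upper ray inside $\mathcal R$ by the vertical segment $\operatorname{Re}s=a$ and two horizontal connectors. Invert $\widetilde H$ along this curve and its conjugate. On the connectors $\operatorname{Re}s\le a$, and $N^{C_2a^2}=e^{C_2}$. Integrating the Gaussian factor in (13) and using (14), we get

$$
\|\tilde h(t)\|_1\le CN^{\theta_1}\!\int_0^\infty\! e^{-\alpha\nu t}\min\{\nu,\nu^{-2}\}\,d\nu+Ce^{at}\big(N^{\theta_2}+\ell^{-1/2}N^{\theta-\gamma a}\big).
$$

The first term has time integral at most $CN^{\theta_1}$. In the second, $N^{\theta_2}\le C\ell^{-1/2}N^{\theta-\gamma a}$ for either sign of $a$. For each $t$, choose the sign opposite to that of $t-\gamma\ell$. The second term is then at most

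$$
CN^\theta\,\ell^{-1/2}\exp\big(-|t-\gamma\ell|/\sqrt\ell\,\big),
$$

whose integral is at most $CN^\theta$. Adding (7) completes the proof. ∎

Power-law growth already occurs on radial networks with equal lines. Given $K>1/2$, choose an integer $b\ge2$ with $K>\frac12\big(\frac{b+1}{b-1}\big)^2$, and let $x=\frac12\log b$. Since $F(x,\cdot)$ decreases from $\infty$ to $\frac12\coth^2x<K$, some $\eta<1$ satisfies $F(x,\eta)=K$. The $b$-ary tree with weights $1/(1+b)$ has the layer equations of Step 2. That step, applied with $(x,\eta)$, gives $\Gamma_o\ge c_{K,b}\,n^{(1-\eta)/2}$ at the root.

### C. Analysis of the Sampled-Data Dispatch

The definition of $\Gamma_o$ allows independent inputs at all buses, whereas the secondary controller is driven by one sampled scalar. We now show that this restriction does not remove the amplification. Times are in the normalized units of this section.

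**Theorem 3.** *Let $K>1/2$, and take a network from Step 2 of Theorem 2, with common droop coefficient $r_\omega$. Give every GFL inverter the limits $[0,\bar P]$. Let $f_i=0$ in the last layer and $f_i=\bar P$ elsewhere. Let $P^0=0$, and let the dispatch problem be solved exactly.*

*(i) For any hold times and any $\Delta>0$, a single change of $\rho_{\rm d}$ from $0$ to $n_D\bar P$ gives*

$$
\sup_t|\dot\vartheta_o(t)|\ge c\,r_\omega\bar P\,\frac{n^{\theta(K)}}{(\log n)^2},\qquad c=c(K,\Delta)>0.
$$

*(ii) Suppose that $t_m=mT$ and that $\nu_\star T,\nu_\star\Delta\notin2\pi\mathbb Z$. Then the demand $\rho_{\rm d}(t)=\frac12n_D\bar P(1+\cos\nu_\star t)$ gives*

$$
\sup_t|\dot\vartheta_o(t)|\ge c\,r_\omega\bar P\,n^{\theta(K)},\qquad c=c(K,\Delta,T)>0.
$$

*Proof.* **Step 1: The optimizer.** For $\rho_{\rm d}=un_D\bar P$ with $u\in[0,1]$, the point $P^\star=u\bar P\mathbf 1_D$ satisfies the optimality conditions with multiplier $u\bar P$. Hence $w(t)=r_\omega\bar P\,u(t)\mathbf 1_D$, where $u(t)$ is the hold-and-ramp interpolant of the samples $u_m$. Taking Laplace transforms, for every $a>0$,

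$$
\sup_t|\dot\vartheta_o(t)|\ge r_\omega\bar P\,a\,|\mathcal G(a+\mathrm j\nu_\star)|\,|\hat u(a+\mathrm j\nu_\star)|.\tag{15}
$$

**Step 2: One update.** Measure time from the start of the ramp. Then $\hat u(s)=(1-e^{-s\Delta})/(\Delta s^2)$. At $a=1/D$, the numerator has modulus at least $1-e^{-\Delta/D}\ge c/D$. Part (i) follows from (11), (15) and $D\le C\log n$.

**Step 3: Periodic demand.** Here

$$
\hat u(s)=e^{-s(T-\Delta)}\frac{(1-e^{-s\Delta})(1-e^{-sT})}{\Delta s^2}\sum_{m\ge0}u_me^{-smT}.
$$

The prefactor is nonzero at $\mathrm j\nu_\star$. As $a\downarrow0$, the quantity $a\sum_mu_me^{-(a+\mathrm j\nu_\star)mT}$ tends to $1/(4T)$, or to $1/(2T)$ if $2\nu_\star T\in2\pi\mathbb Z$. Part (ii) follows from (11) and (15). ∎

### D. Supporting Results

The first lemma bounds the total-variation length of the heat flow without reference to a spectral gap. Entropy increments are a known tool for comparing laws of random walks [13]. Here they are combined with a hitting-time decomposition.

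**Lemma 1.** *The flow $p_t=e^{-t\Lambda}p_0$ satisfies $\int_0^\infty\|\dot p_t\|_1\,dt\le12+21\log(1/\xi_o)$.*

*Proof.* Write $\ell_o:=\log(1/\xi_o)$.

**Step 1: Fisher information in time.** For $t>0$, the vector $p=p_t$ is positive and nonconstant. Let

$$
g:=\dot p/p,\qquad I:=\langle\dot p,g\rangle>0,\qquad J:=\langle\Lambda p,\log p\rangle=-\tfrac{d}{dt}\langle p,\log p\rangle .
$$

Then $\int_0^\infty J\,dt=\ell_o$. By (4),

$$
\begin{aligned}
I&=-\tfrac12\sum\pi_{ik}(p_i-p_k)(g_i-g_k),\\
\dot I&=-2\langle\Lambda(pg),g\rangle+\langle\Lambda p,g^2\rangle=-\tfrac12\sum\pi_{ik}(p_i+p_k)(g_i-g_k)^2 .
\end{aligned}
$$

The logarithmic mean is at most the arithmetic mean, so $J\ge\sum\pi_{ik}(p_i-p_k)^2/(p_i+p_k)$. By Cauchy–Schwarz, $I^2\le-\dot IJ/2$, that is, $(1/I)'\ge2/J$. Integrating over $[t/2,t]$ and using Cauchy–Schwarz again gives $I(t)\le2t^{-2}\int_{t/2}^tJ$. Hence

$$
\int_0^\infty tI(t)\,dt\le(2\log2)\,\ell_o.\tag{16}
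$$

**Step 2: Buses that reach $o$ slowly.** Let $\mathsf t$ be the hitting time of $o$ for the Markov chain with generator $-\Lambda$. For $m\ge-1$, define

$$
y_m(i):=\mathbb E_i\exp(-2^{-m}\mathsf t),\qquad M_m:=\|y_m\|_1\in[\xi_o,1],\qquad A_m:=\{y_m\ge1/2\}.
$$

All three are nondecreasing in $m$, and $\xi(A_m)\le2M_m$. The vector $(2^{-m}+\Lambda)y_m$ vanishes off $o$ and has mean $2^{-m}M_m$. Therefore

$$
(\mathbb I+2^m\Lambda)y_m=M_mp_0,\qquad \frac{y_m}{M_m}=\int_0^\infty2^{-m}e^{-2^{-m}t}p_t\,dt.\tag{17}
$$

Pair the first identity with $y_{m-1}$, and its version for $m-1$ with $y_m$. Since $y_m(o)=1$, eliminating $\langle\Lambda y_m,y_{m-1}\rangle$ gives $\langle y_m,y_{m-1}\rangle=2M_{m-1}-M_m$. Thus

$$
\|\mathbf 1_{A_m^c}y_m\|_1\le2\langle y_m,1-y_{m-1}\rangle=4(M_m-M_{m-1})\le4M_m\log\frac{M_m}{M_{m-1}}.
$$

On $[2^m,2^{m+1}]$ we have $1/t\le e^2\,2^{-m}e^{-2^{-m}t}$. The second identity in (17) now yields

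$$
\sum_{m\ge0}\int_{2^m}^{2^{m+1}}\|\mathbf 1_{A_m^c}p_t\|_1\frac{dt}t\le4e^2\ell_o .
$$

By Cauchy–Schwarz and (16),

$$
\sum_{m\ge0}\int_{2^m}^{2^{m+1}}\|\mathbf 1_{A_m^c}\dot p_t\|_1\,dt\le6.5\,\ell_o.\tag{18}
$$

**Step 3: Buses that reach $o$ quickly.** Fix $m$ and let $U_t:=e^{-t\Lambda}y_m$. By (17) and the spectral theorem, $U_t(o)$ is nonnegative and nonincreasing, with $U_0(o)=1$. Set $\zeta(t):=U_t(o)$ for $t\ge0$ and $\zeta(t):=e^{2^{-m}t}$ for $t<0$. This function has total variation at most $2$.

The Markov property, applied at $\min\{t,\mathsf t\}$, gives $U_t(i)=\mathbb E_i\zeta(t-\mathsf t)$. Hence $\int_0^\infty|\dot U_t(i)|\,dt\le2$ for every $i$.

By (17), $M_m\dot p_t=\dot U_t-2^m\Lambda^2U_t$. Also, $\|\Lambda^2U_t\|_2\le t^{-2}\|y_m\|_2\le t^{-2}\sqrt{M_m}$. For any set $A$ of buses, it follows that

$$
\int_{2^m}^\infty\|\mathbf 1_A\dot p_t\|_1\,dt\le\frac{2\xi(A)}{M_m}+\sqrt{\frac{\xi(A)}{M_m}}.\tag{19}
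$$

Group the indices $m\ge0$ by the value of $\lfloor\log_2(M_m/\xi_o)\rfloor$. There are at most $1+\ell_o/\log2$ groups. If a group starts at $m$, the union $A$ of its nested sets $A_{m'}$ has $\xi(A)\le4M_m$. By (19), that group contributes at most $10$ to $\sum_{m'}\int_{2^{m'}}^{2^{m'+1}}\|\mathbf 1_{A_{m'}}\dot p_t\|_1\,dt$.

Adding (18) and the bound $\int_0^1\|\dot p_t\|_1\,dt\le2$ proves the lemma. ∎

The next lemma is the known two-point reduction for symmetric Markov generators [9], [10]. We include its proof because Lemma 3 uses the same identity. When $e^{2x}\ge2$ is an integer, the ellipse $\lambda_\eta(x,\cdot)$ bounds the $\ell^r$ spectrum of a homogeneous tree [11]. This suggested the networks of Theorem 2.

**Lemma 2.** *If $r=2/(1+\eta)$ and $-z\notin W_\eta$, then $\|(z+\Lambda)^{-1}\|_r\le1/\operatorname{dist}(-z,W_\eta)$.*

*Proof.* Let $\psi$ be increasing with $\psi(0)=0$. For $v\in\mathbb C^n$, put $\Phi_i:=|v_i|\psi(|v_i|)$ and $v_i^*:=\psi(|v_i|)\bar v_i/|v_i|$, with $v_i^*=0$ if $v_i=0$. Expanding (4) gives

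$$
\langle(z+\Lambda)v,v^*\rangle=\tfrac12\sum_{i,k}\pi_{ik}(\Phi_i+\Phi_k)(z+\lambda_{ik}).\tag{20}
$$

Here $\lambda_{ik}=1$ if $v_iv_k=0$. For $0<|v_i|\le|v_k|$ and $\phi=\arg(v_k/v_i)$,

$$
\lambda_{ik}=\lambda_{ki}=1-\frac{\cosh(Y+\mathrm j\phi)}{\cosh X},\qquad e^{2X}=\frac{\Phi_k}{\Phi_i},\qquad e^{2Y}=\frac{|v_k|\psi(|v_i|)}{|v_i|\psi(|v_k|)}.
$$

For $\psi(t)=t^{r-1}$ we have $Y=\eta X$, so (20) belongs to $\|v\|_r^r(z+W_\eta)$. By Hölder's inequality, its modulus is at most $\|(z+\Lambda)v\|_r\|v\|_r^{r-1}$. ∎

Lemma 2 degenerates on the boundary of $W_\eta$, which is where the resonance lies. The following estimate does not. It uses truncated test functions, in the spirit of elliptic estimates with measure data [12].

**Lemma 3.** *Suppose that, for some real $\chi$, the function $\lambda\mapsto\operatorname{Re}[e^{\mathrm j\chi}(z+\lambda)]$ is nonnegative on $E_\eta$ and at least $\mu>0$ on $[0,2]$. Then*

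$$
\|(z+\Lambda)^{-1}p_0\|_1\le C(\eta,\mu)\,N^{(1-\eta)/2},
$$

*where $C(\eta,\mu)$ is continuous on $(0,1)\times(0,\infty)$.*

*Proof.* Let $v:=(z+\Lambda)^{-1}p_0$ and $r:=2/(1+\eta)$. The spectrum of $\Lambda$ lies in $[0,2]$, so $|v_o|=|\langle p_0,v\rangle|\le N/\mu$. Define

$$
A_0:=\operatorname{Re}[e^{\mathrm j\chi}(1+z)],\qquad g(Y):=\max_\phi\operatorname{Re}[e^{\mathrm j\chi}\cosh(Y+\mathrm j\phi)]=\sqrt{\cos^2\chi+\sinh^2Y}.
$$

The hypothesis gives $A_0\cosh X\ge g(\eta X)$ for $X\ge0$. Also, $g'(Y)\ge\sinh Y$ for $Y>0$.

Fix $t_0>0$ and use (20) with $\psi(t):=\min\{t/t_0,(t/t_0)^{r-1}\}$. For $0<|v_i|\le|v_k|$, we have $X=X_1+X_2$ and $Y=\eta X_2$, where

$$
X_1=\log\frac{\min\{|v_k|,t_0\}}{\min\{|v_i|,t_0\}}\ge0,\qquad X_2=\frac r2\log\frac{\max\{|v_k|,t_0\}}{\max\{|v_i|,t_0\}}\ge0.
$$

Consequently,

$$
\begin{aligned}
\mathcal T_{ik}&:=(\Phi_i+\Phi_k)\operatorname{Re}[e^{\mathrm j\chi}(z+\lambda_{ik})]\\
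&\ge2\sqrt{\Phi_i\Phi_k}\,\big(g(\eta X)-g(\eta X_2)\big)\ge2\Phi_i(\cosh\eta X_1-1)\ge0 .
\end{aligned}
$$

If $|v_i|\le t_0/2$ and $|v_k|>t_0$, then $X_1\ge\log2$. If both moduli are at most $t_0$, or if $v_iv_k=0$, then $\lambda_{ik}\in[0,2]$ and $\mathcal T_{ik}\ge\mu(\Phi_i+\Phi_k)$.

Let $\mu_1:=\min\{\mu,2\cosh(\eta\log2)-2\}$. In every case,

$$
\mathcal T_{ik}\ge\mu_1\big(\Phi_i\mathbf 1_{|v_i|\le t_0/2}+\Phi_k\mathbf 1_{|v_k|\le t_0/2}\big).
$$

The left side of (20) equals $v_o^*$, and $\sum_k\pi_{ik}=\xi_i$. Therefore

$$
\frac{\mu_1}4\sum_{t_0/4<|v_i|\le t_0/2}\xi_i|v_i|\ \le\ \mu_1\sum_{|v_i|\le t_0/2}\xi_i\Phi_i\ \le\ \psi(|v_o|)\ \le\ \Big(\frac N{\mu t_0}\Big)^{r-1}.
$$

Summing over $t_0=2^{m+2}N^{1-1/r}$, $m\ge0$, bounds the contribution of the entries with $|v_i|>N^{1-1/r}$ by $C(\eta,\mu)N^{1-1/r}$. The other entries contribute at most $N^{1-1/r}$. Finally, $1-1/r=(1-\eta)/2$. ∎

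**Lemma 4.** *Let $0<\eta<1$, $0<x<\infty$ and $\lambda=\lambda_\eta(x,\phi)$.*

*(a) There is a smooth function $\beta(x,\eta)\in(0,1)$ such that*

$$
\operatorname{Re}\lambda=F(x,\eta)\Big[(\operatorname{Im}\lambda)^2+\frac{\sinh^2\eta x}{\cosh^2x}(\cos\phi-\beta)^2\Big].
$$

*(b) We have $\partial_\eta F<0$. The function $F(\cdot,\eta)$ has a unique minimizer, at which $\partial_x^2F>0$. The map $\eta\mapsto\min_xF(x,\eta)$ is a continuous decreasing bijection from $(0,1)$ onto $(1/2,\infty)$.*

*(c) We have $|\operatorname{Im}\lambda|\le\eta(1-\eta^2)^{-1/2}\operatorname{Re}\lambda$.*

*Proof.* Write $A=\cosh x$, $B=\cosh\eta x$, $S=\sinh\eta x$ and $R=\sqrt{1-B^2/A^2}$. Then

$$
\lambda=1-\frac BA\cos\phi-\mathrm j\frac SA\sin\phi,\qquad F=\frac{A^2(1+R)}{2S^2}=\frac{B^2}{2S^2(1-R)}.
$$

(a) Let $\beta:=B/(A(1+R))$. Then $1+\beta^2=2/(1+R)$, so $\operatorname{Re}\lambda=\frac{1+R}2[\sin^2\phi+(\cos\phi-\beta)^2]$. This is the stated identity.

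(b) The sign of $\partial_\eta F$ is clear from the definition. Let

$$
Z:=\frac{(1-\eta)\sinh((1+\eta)x)}{(1+\eta)\sinh((1-\eta)x)}.
$$

We have $A^2R^2=\sinh((1+\eta)x)\sinh((1-\eta)x)$ and $R\,\partial_xR=(1-R^2)(\tanh x-\eta\tanh\eta x)$. Differentiating the second expression for $F$ then gives

$$
SB\,\partial_x\log F=\tfrac12\sqrt{1-\eta^2}\,(1+R)\,S\,(Z^{1/2}+Z^{-1/2})-2\eta .
$$

Both $R$ and $S$ increase with $x$. The function $Z$ increases from $1$, because $a\coth ax$ is increasing in $a$. Thus the right side has positive derivative and runs from $-2\eta$ to $\infty$. This proves uniqueness and nondegeneracy of the minimizer.

By the implicit function theorem, the minimum value is smooth in $\eta$, and it decreases strictly. The bound $S\le\eta\sinh x$ gives $F>1/(2\eta^2)$. For fixed $x$, $F\to\frac12\coth^2x$ as $\eta\to1$. These two facts identify the range as $(1/2,\infty)$.

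(c) By Cauchy–Schwarz, $A-B\cos\phi\ge\sqrt{A^2-B^2}\,|\sin\phi|$. Moreover, $A^2-B^2=\sinh^2x-S^2\ge(\eta^{-2}-1)S^2$. Dividing by $A$ gives the claim. ∎
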